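# A SHORT CONVERGENCE PROOF, WITH A CORRECTION, FOR BRANCH AND BOUND IN REVERSED GEOMETRIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

A reversed geometric program minimizes a posynomial under both upper and lower bounds on other posynomials. The lower bounds destroy the convexity that a logarithmic change of variables would otherwise give. They also make the class large enough to express all signomial programs [1].

For programs whose variables lie in a compact positive box, Gochet and Smeers [4] proposed two branch and bound algorithms. Their main result, Theorem 3 of [4], states that every accumulation point of the sequence recorded by the *strict* algorithm is optimal. Their Theorem 4 states that an infinite run of the *relaxed* algorithm has at least one optimal accumulation point.

The proof given here rests on one scalar inequality and on the fact that a bounded set has no room for infinitely many well separated points. It replaces the study of the approximating surfaces and their limiting tangent planes in [4], and it uses no result of that paper.

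The main theorem needs a correction, however. The strict algorithm records a point when the current simplex has not yet been partitioned. Since the simplices overlap, this test can be read in two ways.

* **Test (I):** no earlier subdivision point is interior to the simplex. With this test we prove the whole conclusion of Theorem 3 of [4], for any number of terms and every admissible choice of subdivision points (Theorem 1).
* **Test (E):** no simplex equal to this one has been subdivided. This is the more literal reading, and **under it the theorem is false in general** (Section VII). We prove its whole conclusion for two-term constraints, and for barycentric subdivision with any number of terms (Theorem 3). Without such restrictions, an infinite run still has at least one optimal accumulation point (Theorem 2).

Theorem 2 also contains Theorem 4 of [4] unchanged.

The algorithms are those of [4], apart from the formulation of test (I). Bounding separable terms by their chords goes back to Falk and Soland [3] and Soland [7]. The separation argument is the classical one for cutting plane methods, as in Kelley [6] and Eaves and Zangwill [2]. The branching resembles the polyblock constructions of Tuy [8].

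All our statements about the algorithms refer to the report [4]. We have not seen the full text of its journal version [5], and we know of no other proof of these theorems.

## II. THE REVERSED PROGRAM

We consider

**Program (R):** minimize \(g_0(t)\) subject to \(t\in X\) and
\[
g_k(t)=\sum_{i=1}^{T_k}u_{ki}(t)\ge 1,\qquad k=1,\dots,r .
\]

Here \(g_0\) is a posynomial and the \(u_{ki}\) are monomials with positive coefficients. The compact set \(X\) is given by bounds \(0<L_j\le t_j\le U_j\) and by the ordinary posynomial constraints. A one-term reversed constraint is an ordinary constraint, so we take \(T_k\ge2\).

Put \(T=\max_kT_k\) and \(u_k=(u_{k1},\dots,u_{kT_k})\). Fix positive vectors \(\varepsilon_k\) such that \(u_k\ge\varepsilon_k\) on \(X\) and \(\sum_i\varepsilon_{ki}<1\).

The results of [4] are phrased for the term vectors \(u(t)\), and ours for \(t\). Since \(X\) is compact and \(u\) is continuous, the accumulation points of a sequence \(u(t^q)\) are exactly the images of those of \(t^q\), so nothing is lost.

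## III. APPROXIMATION OF A REVERSED CONSTRAINT

Let \(n\ge2\), and let \(a\in\mathbb R^n\) be positive with \(d=d(a)=1-\sum_i a_i>0\). The simplex
\[
Q(a)=\Big\{u:\ u\ge a,\ \sum_i u_i=1\Big\}
\]
has vertices \(a+de_j\). By its *interior* we mean those of its points with \(u_i>a_i\) for all \(i\). The constraint \(\sum_i u_i\ge1\) is approximated by
\[
\Phi_a(u):=\sum_{i=1}^n\frac{\log(u_i/a_i)}{\log(1+d/a_i)}\ \ge\ 1. \tag{1}
\]

This is the constraint \(\prod_i u_i^{\alpha_i}\ge\beta\) of [4], where \(0<\beta<1\) and equality holds at the vertices. Indeed, equality at the \(j\)th vertex means that \(\alpha_j\log(1+d/a_j)=c\), where \(c=\log\beta-\sum_i\alpha_i\log a_i\). All the \(\alpha_j\) therefore have the sign of \(c\). This sign is positive, because \(\beta\) and the coordinates of the vertices are less than 1. Taking logarithms and dividing by \(c\) gives (1).

**Lemma 1:** Let \(u\in\mathbb R^n\) be positive.

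(a) If \(u\ge a\) and \(\sum_i u_i\ge1\), then \(u\) satisfies (1).

(b) If \(u\) satisfies (1), then \(1-\sum_i u_i\le nd\).

**Proof:** Put \(x_i=u_i-a_i\) and
\[
\varphi_i(x)=d\,\frac{\log(1+x/a_i)}{\log(1+d/a_i)},\qquad x>-a_i,
\]
so that (1) reads \(\sum_i\varphi_i(x_i)\ge d\). The function \(\varphi_i\) is increasing and concave, and it fixes \(0\) and \(d\). Hence \(x\le\varphi_i(x)\le d\) on \([0,d]\), and \(\varphi_i(x)\le x\) outside \([0,d]\).

(a) Here \(x_i\ge0\) and \(\sum_i x_i\ge d\), so \(\sum_i\varphi_i(x_i)\ge\sum_i\min(x_i,d)\ge d\).

(b) Since \(\varphi_i(x)\le x+d\) everywhere, (1) gives
\[
d\le\sum_i x_i+nd=\sum_i u_i-1+d+nd .
\]
Q.E.D.

## IV. THE ALGORITHMS

A node is a list \((a_1,\dots,a_r)\) of vectors as in Section III, one for each reversed constraint. Its subprogram minimizes \(g_0\) over \(X\) subject to \(\Phi_{a_k}(u_k(t))\ge1\) for all \(k\). The root is \((\varepsilon_1,\dots,\varepsilon_r)\).

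**Relaxed Algorithm, iteration \(q\)**

(i) If all pendant subprograms are infeasible, stop. Otherwise select a pendant node of least value, with an optimal solution \(t^q\).

(ii) If \(t^q\) is feasible for (R), record it and stop.

(iii) Choose \(k=k(q)\) attaining the largest violation \(v_q=\max_k\,(1-g_k(t^q))\), which lies in \((0,1)\). Write \(a\) for the \(k\)th vector of the node and \(d=d(a)\).

(iv) Record \(t^q\). Choose a *subdivision point* \(b\) for constraint \(k\) in the set
\[
S(q)=\Big\{b:\ \sum_i b_i=1,\quad b_i\ge a_i+\frac{d\,v_q}{K(1-v_q)}\ \text{ for all }i\Big\}. \tag{2}
\]

(v) Create \(T_k\) successors. The \(i\)th is obtained by replacing the \(i\)th coordinate of \(a\) by \(b_i\).

Here \(K\) is any constant with \(K\ge\max_k\big(T_k/\sum_i\varepsilon_{ki}\big)\). Since \(1-v_q\ge\sum_i\varepsilon_{ki}\), the set \(S(q)\) contains the barycenter of \(Q(a)\).

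**Strict Algorithm**

Step (iv) is performed only if a test is passed. Otherwise nothing is recorded, and step (v) uses an old subdivision point of constraint \(k\).

* Test (I) is passed if no earlier subdivision point of constraint \(k\) is interior to \(Q(a)\). If there is such a point, it is reused.
* Test (E) is passed if \(Q(a)\) itself has not yet been subdivided for constraint \(k\). If it has, the same point is reused.

We call an iteration *recorded* if step (iv) is performed in it.

**Remark 1:** The display defining \(S(q)\) is missing from our copy of [4]. Formula (2) is recovered from its uses in Sections V and VI there. Our convergence proofs need only that \(b_i-a_i\ge d\,v_q/K\) for some constant \(K\).

## V. CONVERGENCE RESULTS

**Lemma 2:** The following hold for each of the algorithms. A stop in step (i) means that (R) is infeasible, and a stop in step (ii) gives an optimal solution. If \(v_q\to0\) along some sequence of iterations, then every accumulation point of the corresponding \(t^q\) is optimal.

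**Proof:** Let \(t\) be feasible for (R). At every stage some pendant node has \(u_k(t)\ge a_k\) for all \(k\). This is true of the root. It passes from a node to one of its successors, because \(\sum_i u_{ki}(t)\ge1=\sum_i b_i\) forces \(u_{ki}(t)\ge b_i\) for some \(i\).

By Lemma 1(a), \(t\) is feasible for the subprogram of that node. So there is no stop in step (i), and \(g_0(t^q)\le g_0(t)\) for all \(q\). Thus a point \(t^q\), or a limit of such points, is optimal as soon as it is feasible. A limit along which \(v_q\to0\) is feasible by continuity. Q.E.D.

Lemma 1(b) gives \(d\ge v_q/T\). By (2), every recorded iteration therefore satisfies
\[
b_i-a_i\ \ge\ \frac{v_q^2}{KT}\qquad\text{for all }i. \tag{3}
\]

**Theorem 1:** Consider the strict algorithm with test (I). If it stops in step (ii), its last point is optimal for (R). If it never stops, it records infinitely many points, and every convergent subsequence of them converges to an optimal solution of (R).

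**Proof:** Fix \(k\) and \(\eta>0\), and put \(\delta=\eta^2/(KT)\). Consider a recorded iteration with \(k(q)=k\) and \(v_q\ge\eta\), and let \(b\) be its subdivision point. Any earlier subdivision point \(b'\) of constraint \(k\) is not interior to \(Q(a)\), so \(b'_i\le a_i\) for some \(i\). By (3),
\[
\|b-b'\|_\infty\ \ge\ b_i-a_i\ \ge\ \delta .
\]
All these points lie in the unit cube, so there are only finitely many such iterations. Hence only finitely many recorded iterations have \(v_q\ge\eta\).

By Lemma 2 it remains to show that an infinite run has infinitely many recorded iterations. Otherwise there are finitely many subdivision points, and the coordinates of the nodes take finitely many values. Every branching strictly increases a coordinate. The tree then has bounded depth and is finite, a contradiction. Q.E.D.

**Theorem 2:** Consider the relaxed algorithm, or the strict algorithm with test (E). If it stops in step (ii), its last point is optimal for (R). If it never stops, it records infinitely many points, and some subsequence of them converges to an optimal solution of (R).

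**Proof:** Suppose that \(v_q\ge\eta>0\) at all recorded iterations. Every subdivision is made at a recorded iteration, or repeats such a subdivision of the same simplex. By (3), each branching raises the sum of all coordinates of the node by at least \(\eta^2/(KT)\). This sum stays below \(r\), so the tree is finite.

In an infinite run the positive numbers \(v_q\), taken over the recorded iterations, therefore have infimum 0. Now apply Lemma 2 and the compactness of \(X\). Q.E.D.

## VI. SPECIAL CASES

**1. Two-term constraints and barycentric subdivision**

In these cases test (E) is sufficient.

**Theorem 3:** Consider the strict algorithm with test (E). Suppose that each reversed constraint \(k\) satisfies one of the following.

(a) It has two terms.

(b) There is a \(\gamma>0\) such that all its subdivisions have \(b_i-a_i\ge\gamma\,d(a)\) for all \(i\). The barycenter satisfies this with \(\gamma=1/T_k\).

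Then all conclusions of Theorem 1 hold.

**Proof:** By Theorem 2 and Lemma 2, it suffices to show that for each \(k\) and \(\eta>0\) only finitely many recorded iterations have \(k(q)=k\) and \(v_q\ge\eta\).

(a) The simplices are intervals, and a subdivision cuts an interval into two at the point \(b\). By induction, the intervals that have appeared but have not been cut are the pieces into which the earlier subdivision points divide \(Q(\varepsilon_k)\). An interval that passes test (E) therefore passes test (I), and the first paragraph of the proof of Theorem 1 applies.

(b) Each simplex is subdivided in only one way. So at most \(T_k^m\) simplices arise from \(Q(\varepsilon_k)\) by \(m\) subdivisions, and they have \(d\le(1-\gamma)^m\). Thus only finitely many simplices have \(d\ge\eta/T\), as Lemma 1(b) requires when \(v_q\ge\eta\). Each of them passes test (E) at most once. Q.E.D.

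**2. The combination with Passy's method**

Section VI of [4] adds the constraints \(u_k(t)\ge a_k\) to the subprograms and uses Passy's point \(b=u_k(t^q)/g_k(t^q)\). The proof of Lemma 2 is unaffected by the added constraints. Moreover,
\[
b_i-a_i\ \ge\ b_i-u_{ki}(t^q)\ \ge\ \frac{\varepsilon_{ki}\,v_q}{1-v_q},
\]
so \(b\in S(q)\) once \(K\ge1/\min_{k,i}\varepsilon_{ki}\). Theorems 1, 2 and 3(a) therefore hold for this variant too.

## VII. EXAMPLE

We show that under test (E), with \(K\) large enough and admissible subdivision points, the recorded sequence can have an infeasible accumulation point. This happens however ties are broken.

Minimize \(t\) over \([L,1]\) subject to \(g(t)\ge1\), where \(g\) is the sum of the three terms
\[
u(t)=\tfrac1{36}\,\big(15t^{5},\ 20t^{-3},\ t^{-13}\big).
\]
We have \(g(1)=1\) and \(g'(1)=1/18>0\). Choose \(L<1\) such that \(g<1\) on \([L,1)\) and \(15L^5\ge14\). The only feasible point is \(t=1\).

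For \(0\le s\le1\) put
\[
A(s)=\tfrac1{36}(15-s,\,5,\,1),\qquad B(s)=\tfrac1{36}(15-s,\,15,\,1),\qquad b(s)=\tfrac1{36}\big(15-\tfrac s2,\,15,\,6+\tfrac s2\big).
\]
We may take \(\varepsilon=A(1)\). For \(s>0\), subdividing the node \(A(s)\) at \(b(s)\) gives \(A(s/2)\) and \(B(s)\) as its first two successors.

**The subprograms.** For any node \(a\) we can write
\[
\Phi_a(u(t))=1+\kappa(a)+\sigma(a)\log t,
\]
with \(\kappa\) and \(\sigma\) smooth in \(a\). The point \(u(1)\) is a vertex of both \(Q(A(0))\) and \(Q(B(0))\), so \(\kappa(A(0))=\kappa(B(0))=0\). The ratios \(1+d/a_i\) are \((2,4,16)\) at \(A(0)\) and \((\frac43,\frac43,6)\) at \(B(0)\). Hence
\[
\sigma(A(0))=\frac{5-\frac32-\frac{13}4}{\log2}>0,\qquad
\sigma(B(0))=\frac{2}{\log(4/3)}-\frac{13}{\log6}<0,
\]
the second inequality because \((4/3)^{13}>36\). Three facts follow.

1. For \(s>0\) the node \(A(s)\) has value less than 1. Indeed, \(u(1)=A(s)+\frac1{36}(s,15,0)\) belongs to \(Q(A(s))\) and is not a vertex. Since \(\Phi_{A(s)}\) is strictly concave and equals 1 at the vertices, \(\kappa(A(s))>0\).

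2. There is a constant \(C\) such that the violation at \(A(s)\) is at most \(Cs\) for \(0<s\le1\). For small \(s\) the solution is \(t=\exp(-\kappa/\sigma)=1-O(s)\), and for the remaining \(s\) the violation is less than 1.

3. For small \(s\) the solution of the node \(B(s)\) is \(t=L\), since \(\Phi_{B(0)}(u(L))>1\).

**The run.** We have \(d<1\), and \(g\ge20/36\) on \([L,1]\). By fact 2, the margin required in (2) at \(A(s)\) is at most \(2Cs/K\). Every coordinate of \(b(s)-A(s)\) is at least \(s/72\). So \(b(s)\) is admissible for all \(s>0\) when \(K\ge\max(144C,6)\). Use it at the nodes \(A(s)\) with \(s=1,\frac12,\frac14,\dots\), and use the barycenter elsewhere.

Some node \(A(2^{-m})\) is always pendant, so by fact 1 the algorithm never stops. By Theorem 2 the values of the selected nodes come arbitrarily close to 1. Step (i) selects a node of least value, so every node of value less than 1 is eventually selected.

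Hence all the nodes \(A(2^{-m})\) are selected, and by fact 3 so are the nodes \(B(2^{-m})\) for large \(m\). Their simplices are distinct, and each passes test (E) the first time it is selected. **The infeasible point \(t=L\) is therefore recorded infinitely often.**

**Remark 2:** The failure does not depend on our recovery of formula (2). If ties are broken unfavourably, it also occurs in the variant with Passy's point, which is defined without \(S(q)\).

Take \(g_0=1\) and the constraint \(t_1+t_2+t_3\ge1\) on the box \(A(1)\le t\le(1,1,1)\), with root \(A(1)\). All nodes have value 1, so they may be selected in any order. By strict concavity, interior points of a simplex satisfy (1) strictly. So \(\theta b(s)\) solves the subprogram of \(A(s)\) for some \(\theta=\theta(s)<1\), and its Passy point is \(b(s)\).

Likewise, let \(c\) be the barycenter of \(Q(B(0))\). One fixed point \(\theta'c\) with \(\theta'<1\) solves the subprograms of \(B(s)\) for all small \(s\). Under test (E) this infeasible point can be recorded infinitely often.

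## VIII. CONCLUSIONS

Convergence of these algorithms comes from inequality (3): a violation \(v\) forces the subdivision point to exceed \(a\) by at least \(v^2/(KT)\) in every coordinate.

The proof of Theorem 3 in [4] derives a contradiction from infinitely many distinct simplices, each subdivided with a fixed margin. That inference is valid for intervals. It fails for overlapping simplices, as the nearly equal simplices \(Q(B(2^{-m}))\) show. Test (I) makes the subdivision points themselves well separated, and so gives the full conclusion for any number of terms.
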